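# What the one-class SVM estimates: exact limit, inconsistency and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-class support vector machine (SVM) with Gaussian kernel is meant to return a region of minimum volume with probability $1-\nu$. We determine what it returns as the sample size $m$ grows and the width $\sigma$ vanishes. For every density $p$ on $\mathbf R^d$, the false alarm probability tends to $\nu$ if and only if $m\sigma^d\to\infty$. In that case the indicator of the returned region converges weakly to the fractional function $(1-c/p)_+$, where $\int\min\{p,c\}=\nu$. Hence the algorithm is inconsistent for the minimum volume set, for every density. We then show that the same solution estimates $\min\{p,c\}$ at the minimax rate for smoothness up to $3/2$. It also estimates the level sets below $c$ at the plug-in rate, for every order of smoothness.

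## 1 Introduction

The one-class SVM (Schölkopf et al., 2001) is a standard method for anomaly detection. With a Gaussian kernel it coincides with support vector data description (Tax and Duin, 2004). Given unlabeled data and a number $\nu\in(0,1)$, it computes a function $f$ and a threshold $\tau$, and it accepts a new point $x$ when $f(x)\ge\tau$. The intended target is the set of smallest volume with probability $1-\nu$, which is a level set of the density (Polonik, 1997; Scott and Nowak, 2006).

The principal asymptotic result is due to Vert and Vert (2006). They proved that, as the width decreases, $f$ converges to a truncation of the density, so the level sets of $f$ strictly below the truncation level are consistent. However, the algorithm thresholds exactly at the truncation level, where the limit of $f$ is flat and gives no information about the sign of $f-\tau$. As far as we know, two questions have remained open. Is the region that the algorithm returns consistent? Can the one-class SVM attain optimal rates?

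We answer the first question negatively and identify the limit. The algorithm spreads its false alarms uniformly over the high-density region, including the modes. We answer the second question positively, through an oracle inequality and a uniform estimate for the solution.

Section 2 describes the algorithm, and Section 3 states the results. Section 4 compares them with earlier work. Section 5 develops the three estimates on which they rest, and Section 6 completes the proofs.

## 2 One-Class SVM with Gaussian Kernel

Let $x_1,\dots,x_m$ be independent draws from a distribution $P$ on $\mathbf R^d$ with density $p$, and let $P_m$ be their empirical measure. We write $|A|$ for Lebesgue measure, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. For $\sigma>0$, put
$$G_\sigma(x)=e^{-\|x\|^2/\sigma^2},\qquad k_\sigma=(\pi\sigma^2)^{-d/2}G_\sigma ,$$
so that $\int k_\sigma=1$. Throughout, $d\ge1$ and $\nu\in(0,1)$ are fixed, and $\sigma=\sigma_m$ is deterministic.

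In dual form, the one-class SVM solves
$$\min_\alpha\ \sum_{i,j}\alpha_i\alpha_jG_\sigma(x_i-x_j)\quad\text{subject to}\quad 0\le\alpha_i\le1,\quad\sum_i\alpha_i=\nu m. \tag{1}$$
The sample points are almost surely distinct, so the solution is unique. A point with $\alpha_i>0$ is a *support vector*. Define
$$\mu=\frac1m\sum_i\alpha_i\delta_{x_i},\qquad f=k_\sigma*\mu .$$
A feasible $\alpha$ solves (1) if and only if there is a $\tau$ such that
$$f(x_i)<\tau\ \Rightarrow\ \alpha_i=1,\qquad f(x_i)>\tau\ \Rightarrow\ \alpha_i=0. \tag{2}$$
Some $\alpha_i$ is positive and some is below $1$, so $0<\tau\le\sup f$. If $\tau$ is not unique, any measurable choice is allowed. The algorithm returns
$$\widehat S=\{x:f(x)\ge\tau\},$$
and its *false alarm probability* is $1-P(\widehat S)$.

A *minimum volume set* $S^*$ minimizes $|S|$ subject to $P(S)\ge1-\nu$. It satisfies $P(S^*)=1-\nu$ and, up to null sets, $\{p>t^*\}\subset S^*\subset\{p\ge t^*\}$ for some $t^*>0$.

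The function $s\mapsto\int\min\{p,s\}$ is continuous, runs from $0$ to $1$, and increases strictly while it is below $1$. Hence there is a unique $c>0$ with $\int\min\{p,c\}=\nu$. Put
$$g=\min\{p,c\},\qquad V=\int(1-c/p)_+\,dx\in(0,\infty),$$
where $(1-c/p)_+=0$ on $\{p=0\}$.

## 3 Main Results

Our first theorem describes the returned region. It makes no assumption on the density.

**Theorem 1.** *If $\sigma\to0$ and $m\sigma^d\to\infty$, then for every $\psi\in L^1(\mathbf R^d)+L^\infty(\mathbf R^d)$,*
$$\int_{\widehat S}\psi\,dx\ \longrightarrow\ \int\psi\,(1-c/p)_+\,dx\qquad\text{in probability.}$$

On $\{p>c\}$ the limit $(1-c/p)_+$ lies strictly between $0$ and $1$. Thus the accepted and rejected parts of this region become finely interlaced.

**Corollary 1.** *Under the conditions of Theorem 1, for every Borel set $S$,*
$$P(\widehat S)\to1-\nu,\qquad|\widehat S|\to V,\qquad P(S\setminus\widehat S)\to\int_S g$$
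*in probability. Moreover, $V>|S^*|$ unless $p$ is almost everywhere constant on $\{p>c\}$.*

For example, let $P$ be the standard normal distribution on $\mathbf R^2$, and put $b=2\pi c$. Then $b+b\log(1/b)=\nu$ and $\int_{S^*}g=b\log(1/\nu)$. For $\nu=0.05$, about 52% of the false alarms asymptotically fall inside the minimum volume set. This proportion tends to 100% as $\nu\to0$.

The condition $m\sigma^d\to\infty$ cannot be weakened, for any density.

**Theorem 2.** *If $\sigma\to0$ and $\liminf m\sigma^d<\infty$, then $\limsup\mathbf E[1-P(\widehat S)]>\nu$. Consequently, for vanishing widths, the false alarm probability tends to $\nu$ if and only if $m\sigma^d\to\infty$.*

No other choice of widths makes the method consistent for all densities.

**Theorem 3.** *(a) If $\sigma\to0$, then for every density and every Borel set $S$ with $P(S)>0$,*
$$\liminf_{m\to\infty}\mathbf E\,P(S\setminus\widehat S)>0. \tag{3}$$
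*In particular, neither $P(S^*\triangle\widehat S)$ nor $|S^*\triangle\widehat S|$ tends to zero in probability.*

*(b) There is a bounded, compactly supported density whose minimum volume set is unique up to null sets, and for which (3) holds with $S=S^*$ for every sequence of widths.*

To state rates, we need a smoothness class.

**Definition 1.** For $r,c_0>0$, let $\mathcal P(r,c_0)$ consist of the densities on $\mathbf R^d$ that vanish outside $[0,1]^d$ and whose partial derivatives of order $\lceil r\rceil-1$ are Hölder continuous on $\mathbf R^d$, with exponent $r-\lceil r\rceil+1$ and constant $c_0$.

These densities have a common upper bound $M$ and are uniformly Hölder of order $\min\{r,1\}$. They satisfy $c\ge\nu$ and $V\ge(1-\nu)/M$.

**Theorem 4.** *Let $0<r\le3/2$ and $\sigma=m^{-1/(2r+d)}$. Then*
$$\sup_{p\in\mathcal P(r,c_0)}\mathbf E\|f-g\|_2^2\le Cm^{-\frac{2r}{2r+d}},$$
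*where $C$ does not depend on $m$. If $c_0$ is large enough, no estimator of $g$ has a worst-case risk of smaller order.*

The number $3/2$ is the $L^2$ smoothness of the kink that truncation typically creates. This restriction disappears for level sets below $c$. Put $n=1$ if $r\le2$ and $n=\lceil r\rceil$ otherwise, and define
$$K=\sum_{j=1}^n\binom nj(-1)^{j-1}k_{j\sigma},\qquad\widehat S_t=\{x\in[0,1]^d:(K*\mu)(x)\ge t\}. \tag{4}$$
For $r\le2$ this is the function $f$ with a lowered threshold. For $r>2$ it uses the same support vectors and coefficients at several widths.

**Theorem 5.** *Let $r,t,\Delta,c_1>0$, $q\ge0$ and $\sigma=m^{-1/(2r+d)}$. Suppose that $p\in\mathcal P(r,c_0)$, that $t\le c-\Delta$, and that*
$$|\{x\in[0,1]^d:0<|p(x)-t|\le s\}|\le c_1s^q\qquad\text{for all }s>0. \tag{5}$$
*Then, with $C$ independent of $m$ and $p$,*
$$\mathbf E\int_{\widehat S_t\triangle\{p\ge t\}}|p-t|\,dx\le Cm^{-\frac{r(q+1)}{2r+d}} .$$

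Since $c\ge\nu$, the condition $t\le c-\Delta$ is automatic when $t\le\nu-\Delta$.

## 4 Related Work and Discussion

Schölkopf et al. (2001) showed that $\nu$ lies between the fraction of rejected training points and the fraction of support vectors. For a fixed analytic kernel, both fractions tend to $\nu$. Their generalization bound concerns a lowered threshold. Steinwart (2004) also used the analyticity of a fixed Gaussian kernel, to count support vectors in binary classification. Theorems 1 and 2 treat vanishing widths and the threshold that the algorithm actually uses.

The closest work is Vert and Vert (2006), who identified the limit $g$. They fix the threshold instead of the budget $\nu m$. Our oracle inequality covers that version too, as explained after Theorem 6. Table 1 compares the conclusions, and its first row follows from Theorem 6 with $\sigma=m^{-1/(r+d)}$.

**Table 1.** Guarantees for the one-class SVM. The first three rows bound $\Vert f-g\Vert_2^2$, and $\epsilon>0$ is arbitrary.

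| Setting | Vert and Vert (2006) | This paper |
|---|---|---|
| $p$ bounded, $\Vert g(\cdot+e)-g\Vert_1\le C\Vert e\Vert^r$, $r\le1$ | $m^{-\frac{2r}{4r+(2+r)d}+\epsilon}$ | $m^{-\frac r{r+d}}$ |
| $p\in\mathcal P(r,c_0)$, $r\le1$ | $m^{-\frac{2r}{4r+(2+r)d}+\epsilon}$ | $m^{-\frac{2r}{2r+d}}$ |
| $p\in\mathcal P(r,c_0)$, $1<r\le3/2$ | $m^{-\frac2{4+3d}+\epsilon}$ | $m^{-\frac{2r}{2r+d}}$ |
| Level sets below $c$ | consistency | $m^{-\frac{r(q+1)}{2r+d}}$ |
| Returned region $\widehat S$ | not covered | exact limit |

The rate in Theorem 5 is the one that Rigollet and Vert (2009) obtained for plug-in estimators. They proved it minimax in their model, over a range that includes $rq\le1$. Other authors have modified the algorithm. Steinwart, Hush and Scovel (2005) add an artificial second class, and Thomas, Feuillard and Gramfort (2015) recalibrate the threshold. Theorem 3 shows that some modification is necessary.

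The main difficulty in Theorem 1 is that $f-\tau$ tends to zero on $\{p>c\}$, so margin bounds do not control its sign. We use the small empty balls that occur in any random sample. Each one prevents the analytic continuation of $f-\tau$ from being too small nearby. This allows us to bracket its sign by polynomials with $o(m)$ parameters in total.

Several ingredients are borrowed.

- Testing an empty ball with a band-limited function is a device from the study of holes in point processes (Ghosh and Lebowitz, 2018).
- Controlling real zeros through complex growth is familiar from Donnelly and Fefferman (1988).
- The leave-one-out argument is classical (Vapnik, 1998), as is the exponent $3/2$ for truncation (Bourdaud and Meyer, 1991).
- The kernel in (4) is due to Eberts and Steinwart (2013). We use its uniform approximation bound, as in Lin, Zeng and Chang (2017).
- The last step in the proof of Theorem 5 is the plug-in argument of Audibert and Tsybakov (2007) and Rigollet and Vert (2009).

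Our results concern the exact solution of (1). A solver stopped at a fixed tolerance may give a different sign pattern on $\{p>c\}$. We also do not obtain a rate of convergence in Theorem 1.

## 5 Oracle Inequality and Local Estimates

Write $h=f-\tau$ and $w=k_{\sigma/\sqrt2}$, so that $k_\sigma=w*w$. We identify a function with the measure that has it as density. For finite signed measures, put
$$\langle\beta,\beta'\rangle_\sigma=\iint k_\sigma(x-y)\,d\beta(x)\,d\beta'(y),\qquad\|\beta\|_\sigma=\langle\beta,\beta\rangle_\sigma^{1/2}=\|w*\beta\|_2 .$$
*Rescaling to $\sigma=1$ around $z$* means substituting $x=z+\sigma x'$ and multiplying measures by $\sigma^{-d}$. This preserves $\tau$ and the values of $f$ and of all densities. The constant $C$ may change from line to line.

### 5.1 Oracle inequality

**Theorem 6.** *Let $\bar g=k_\sigma*g$ and $\Omega(\sigma)=\int(p-c)_+(c-\bar g)\,dx$. For every density and all $m$ and $\sigma$,*
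$$\mathbf E\|f-\bar g\|_2^2\le\mathbf E\|\mu-g\|_\sigma^2\le4\Omega(\sigma)+\frac5{c^2V^2\,m\sigma^d}.$$

**Proof.** The first inequality holds because $f-\bar g=w*w*(\mu-g)$ and $\|w\|_1=1$.

For a function $0\le a\le1$, let $\mu_a=\frac1m\sum_ia(x_i)\delta_{x_i}$. Independence gives
$$\mathbf E\|\mu_a-ap\|_\sigma^2\le k_\sigma(0)/m\le(m\sigma^d)^{-1}. \tag{6}$$
Put $u=\min\{1,c/p\}$ and $v=u(1-u)$, so that $up=g$ and $vp=c(1-c/p)_+$. The variables $Z=\mu_u(\mathbf R^d)-\nu$ and $Y=\mu_v(\mathbf R^d)$ have means $0$ and $cV\le1/4$, and variances at most $1/(4m)$. So the event $\mathcal E=\{|Z|\le cV/2\le Y\}$ fails with probability at most $2/(mc^2V^2)$.

On $\mathcal E$, let $\tilde\mu=\mu_u-(Z/Y)\mu_v$. It has mass $\nu$, its coefficients lie in $[0,1]$, and $P_m-\tilde\mu\le2(P_m-\mu_u)$. Optimality gives $\|\mu\|_\sigma\le\|\tilde\mu\|_\sigma$. Since $\mu$ and $\tilde\mu$ have equal mass, $\bar g\le c$, and $\mu\le P_m$, we obtain
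$$\|\mu-g\|_\sigma^2-\|\tilde\mu-g\|_\sigma^2\le2\int(c-\bar g)\,d(\mu-\tilde\mu)\le4\int(c-\bar g)\,d(P_m-\mu_u). \tag{7}$$
The right side is nonnegative and has mean $4\Omega(\sigma)$. Also
$$\|\tilde\mu-g\|_\sigma^2\le2\|\mu_u-g\|_\sigma^2+2Z^2\sigma^{-d},$$
and this bound has mean at most $5/(2m\sigma^d)$. Off $\mathcal E$, we use $\|\mu-g\|_\sigma^2\le2\sigma^{-d}$. Adding the three contributions proves the theorem. $\square$

In the version with fixed threshold $c$, the measure $\mu$ minimizes $\|\beta\|_\sigma^2-2c\beta(\mathbf R^d)$ over $0\le\beta\le P_m$. Then (7) holds with $\tilde\mu=\mu_u$, and the same bound follows.

**Proposition 1.** *If $\sigma\to0$ and $m\sigma^d\to\infty$, then in probability $\|f-g\|_2\to0$, $\tau\to c$, and $\mu(A)\to\int_Ag$ for every bounded box $A$.*

**Proof.** We have $\bar g\to g$ almost everywhere and in $L^2$, so $\Omega(\sigma)\to0$ by dominated convergence. Theorem 6 gives $\|\mu-g\|_\sigma\to0$ and $\|f-g\|_2\to0$. For continuous $\psi$ of compact support,
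$$\Big|\int\psi\,d(\mu-g)\Big|\le\|\psi\|_2\|\mu-g\|_\sigma+2\|w*\psi-\psi\|_\infty\to0 .$$
Approximating the indicator of $A$ from above and below proves the claim on boxes.

By (2), $\int h\,d(\mu_a-\mu)\ge0$ whenever $0\le a\le1$. Taking $a=u\pm v$ gives
$$|\langle\mu,\mu_v\rangle_\sigma-\tau Y|\le\langle\mu,\mu_u-\mu\rangle_\sigma-\tau Z .$$
By (6), the inner product on the right tends to $0$, and the one on the left tends to $\int gvp=c^2V$. Since $Y\to cV$ and $Z\to0$, we get $\tau\to c$. $\square$

### 5.2 The sign of the decision function

We use three classical facts.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $T$ is a polynomial of degree at most $D$, $Q\subset\mathbf R^d$ is a cube, and $E\subset Q$ has positive measure, then $\sup_Q|T|\le(4d|Q|/|E|)^D\sup_E|T|$.
- **Bernstein's growth inequality.** A univariate polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^D$ at $z\in\mathbf C$.
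- **Uniform deviations** (Devroye and Lugosi, 2001, Chapters 3 and 4). Let $A$ be fixed, and let $E$ range over the sets $A\cap\{T<0\}$ and $A\cap\{T\le0\}$, with $T$ in a linear space of dimension $N$. Then $\mathbf E\sup_E|P_m(E)-P(E)|\le C\sqrt{N/m}$.

The next three lemmas are deterministic. The constants $C_d$, $R_0$ and $L_0\ge1$ depend only on $d$.

**Lemma 1.** *For all $x\in\mathbf R^d$ and $R\ge0$,*
$$\int_{\|y-x\|\ge R\sigma}k_\sigma(x-y)\,d\mu(y)\le C_d\,\tau e^{-R^2/2}.$$
*Moreover, the entire extension of $h$ satisfies $|h(x+iy)|\le(C_d+1)\tau e^{\|y\|^2/\sigma^2}$.*

**Proof.** If a cube $Q$ of side $\sigma$ contains a support vector $x_i$, then
$$\tau\ge f(x_i)\ge e^{-d}k_\sigma(0)\mu(Q).$$
So $k_\sigma(0)\mu(Q)\le e^d\tau$ for every cube of side $\sigma$. Sum over a grid of such cubes, using $e^{-s^2}\le e^{-R^2/2}e^{-s^2/2}$ for $s\ge R$. The second claim follows from the case $R=0$ and $|k_\sigma(x+iy)|=e^{\|y\|^2/\sigma^2}k_\sigma(x)$. $\square$

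**Lemma 2.** *If $L\ge L_0$ and the open ball $B(z,R_0\sigma/L)$ contains no sample point, then*
$$|h(z+iy)|\ge\tau e^{-L^2}\quad\text{for some }\|y\|\le L\sigma. \tag{8}$$

**Proof.** Rescale to $\sigma=1$ around $z$. Let $\varphi\ne0$ be a real Schwartz function whose Fourier transform is supported in the unit ball. Put $\psi(x)=(R_0^2-\|x\|^2)\varphi(x)^2$, with $R_0$ so large that $\int\psi>0$. Then $\psi\le0$ outside $B(0,R_0)$, and its Fourier transform is supported in the ball of radius $2$.

Let $d\beta(x)=k_1(x)\,(d\mu(x)-\tau\,dx)$. Since $\psi(Lx)\le0$ at every sample point,
$$\int\psi(Lx)\,d\beta(x)\le-\tau\int\psi(Lx)k_1(x)\,dx\le-\tau L^{-d}/C$$
for large $L$. On the other hand, $\int e^{2iy\cdot x}d\beta(x)=e^{-\|y\|^2}h(iy)$. Fourier inversion for $\psi$ therefore gives
$$\Big|\int\psi(Lx)\,d\beta(x)\Big|\le C\sup_{\|y\|\le L}|h(iy)| .$$
The supremum is thus at least $\tau L^{-d}/C$, which exceeds $\tau e^{-L^2}$ for large $L$. $\square$

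**Lemma 3.** *Let $0<\varepsilon<1$ and $L\ge L_0$. Let $Q$ be a cube of side $L\sigma$ that contains a point $z$ satisfying (8). Then there are $\delta>0$ and a real polynomial $T$ of degree less than $C_\varepsilon L^2$ such that*
$$|h-T|\le\delta\ \text{ on }Q,\qquad|\{x\in Q:|T(x)|\le\delta\}|\le\varepsilon|Q| .$$
*Here $C_\varepsilon$ depends only on $\varepsilon$ and $d$.*

**Proof.** Divide $h$ by $\tau$ and change coordinates so that $Q=[-\frac12,\frac12]^d$. Then $|h(x+iy)|\le C'e^{L^2\|y\|^2}$, where $C'=C_d+1$. Also $|h|\ge e^{-L^2}$ somewhere on the polydisc $\mathbb D=\{\zeta\in\mathbf C^d:\max_j|\zeta_j|\le2\}$.

Put $B=4d\,9^de^2/\varepsilon$ and $D=\lceil4dB^2L^2\rceil$. Let $T$ be the Taylor polynomial of $h$ at $0$ of total degree less than $D$. For $\zeta\in\mathbb D$, Cauchy's estimate for $s\mapsto h(s\zeta)$ on $|s|=B$ gives
$$|h(\zeta)-T(\zeta)|\le2C'e^{4dB^2L^2}B^{-D}\le2C'(e/B)^D=:\delta .$$

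Suppose that $|T|\le\delta$ on a subset of $Q$ of measure greater than $\varepsilon$. Apply the Remez inequality, and then Bernstein's growth inequality in each coordinate. This gives $|T|\le(4d\,9^d/\varepsilon)^D\delta$ on $\mathbb D$. Hence
$$e^{-L^2}\le\sup_{\mathbb D}|h|\le4C'e^{-D}\le4C'e^{-16L^2},$$
which is false if $L_0$ is large enough. $\square$

We can now pass from the coefficients at the sample points to the probability of rejection.

**Proposition 2.** *If $\sigma\to0$ and $m\sigma^d\to\infty$, then $\mu(A)-P(A\setminus\widehat S)\to0$ in probability for every bounded Borel set $A$.*

**Proof.** Choose a cube $Q_0\supset A$ of side $\ell_0$, with $\ell_0^d\ge4/c$. Fix $\varepsilon\in(0,1)$ and $s\ge1$, and put
$$\ell=\min\{(m/s)^{1/d}\sigma^2,\ \ell_0\},\qquad L=\ell/\sigma .$$
Then $L\to\infty$ and $L^{2d}/\ell^d\le m/s$. Cover $Q_0$ by at most $(2\ell_0/\ell)^d$ disjoint cubic cells of side $\ell$, using $Q_0$ itself if $\ell=\ell_0$. Call a cell *good* if it contains a point satisfying (8).

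*Step 1: with probability tending to one, the cells that are not good have total volume at most $2\varepsilon$.*

If $\ell=\ell_0$, then $\int f<1$ gives a point of $Q_0$ where $f<c/4$. So $Q_0$ is good whenever $\tau\ge c/2$, and Proposition 1 applies.

Suppose that $\ell<\ell_0$, so that $L^{2d}/\ell^d=m/s$. The cells with $P(Q)>|Q|/\varepsilon$ have total volume at most $\varepsilon$. Any other cell contains $J=\lfloor L^2/(2R_0)\rfloor^d$ disjoint open balls of radius $R_0\sigma/L$. At least half of these balls have probability at most
$$2\ell^d/(\varepsilon J)\le Cs/(\varepsilon m).$$
For large $m$, each such ball is empty with probability at least $\pi_0=e^{-2Cs/\varepsilon}$. These events are pairwise negatively correlated, because $(1-a-b)^m\le(1-a)^m(1-b)^m$. By Chebyshev's inequality, the probability that none is empty is at most $2/(J\pi_0)\to0$. Lemma 2 and Markov's inequality complete the step.

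*Step 2: bracketing.* On a good cell, use Lemma 3 to define $E^-=\{T+\delta<0\}$ and $E^+=\{T-\delta\le0\}$. On any other cell, let $E^-$ be empty and let $E^+$ be the whole cell. Take unions over the cells. Within $Q_0$,
$$E^-\subset\{h<0\}\subset\{h\le0\}\subset E^+ .$$
On the event of Step 1, $|E^+\setminus E^-|\le\varepsilon':=((2\ell_0)^d+2)\varepsilon$. By (2),
$$P_m(A\cap E^-)\le\mu(A)\le P_m(A\cap E^+),$$
while $P(A\setminus\widehat S)$ lies between $P(A\cap E^-)$ and $P(A\cap E^+)$.

Both $E^-$ and $E^+$ are sign sets of functions in a deterministic space of piecewise polynomials. Its dimension is at most
$$(2\ell_0/\ell)^d(C_\varepsilon L^2+1)^d\le C(\varepsilon,\ell_0)\,m/s .$$
The uniform deviation bound therefore yields
$$\limsup_{m\to\infty}\mathbf E|\mu(A)-P(A\setminus\widehat S)|\le\sup_{|E|\le\varepsilon'}P(E)+C(\varepsilon,\ell_0)s^{-1/2}.$$
Let $s\to\infty$ and then $\varepsilon\to0$, using the absolute continuity of $P$. $\square$

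### 5.3 Uniform estimate

For level sets we must exclude isolated dips of $f$ in the high-density region. We first localize the positivity of the kernel.

**Lemma 4.** *Let $\sigma=1$, $R\ge1$ and $\chi(x)=\exp\big(-\sqrt{1+\|x\|^2/R^2}\big)$. Let $\beta$ be a signed measure with total variation at most $M'$ on every unit cube. Then, with $C$ depending only on $d$ and $M'$,*
$$\int\chi\,(k_1*\beta)\,d\beta\ge C^{-1}|(w*\beta)(0)|^4-CR^{-1}.$$

**Proof.** Put $U=w*\beta$ and $N=d+1$. Each derivative of $U$ is bounded by a constant depending only on its order, $d$ and $M'$. The left side equals $\int U\cdot\big(w*(\chi\beta)\big)\,dx$.

We have $|\partial^a\chi|\le C_aR^{-|a|}\chi$ and $\chi(y)\le e^{\|x-y\|}\chi(x)$. Also, $x^aw(x)$ is a linear combination of derivatives of $w$ of order at most $|a|$. Expanding $\chi$ around $x$ therefore gives
$$|w*(\chi\beta)(x)-\chi(x)U(x)|\le C\chi(x)\Big(R^{-1}\sum_{|b|<N}|\partial^bU(x)|+R^{-N}\Big).$$

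Tile $\mathbf R^d$ by unit cubes $Q$ with centers $z_Q\in\mathbf Z^d$, and put $s_Q=\|U\|_{L^2(Q)}\le C$. Interpolation between $L^2(Q)$ and the Sobolev space $H^{N^2}(Q)$ gives $\|U\|_{H^N(Q)}\le Cs_Q^{1-1/N}$. Hence the integral over $Q$ is at least
$$\chi(z_Q)\big(C^{-1}s_Q^2-CR^{-1}s_Q^{2-1/N}-CR^{-N}\big).$$
By Young's inequality, this is at least $\chi(z_Q)(C^{-1}s_Q^2-CR^{-N})$ with a larger $C$.

Now sum over $Q$, using $\sum_Q\chi(z_Q)\le CR^d$, and keep the positive term of the cube $Q_0$ centered at $0$. Sobolev embedding gives $|U(0)|^4\le Cs_{Q_0}^{4-4/N}\le Cs_{Q_0}^2$, which finishes the proof. $\square$

**Proposition 3.** *For every $\varepsilon>0$ there are $\sigma_0,C>0$ such that, for all $p\in\mathcal P(r,c_0)$ and $\sigma\le\sigma_0$,*
$$|\tau-c|+\|w*\mu-g\|_\infty\le\varepsilon$$
*with probability at least $1-C\sigma^{-d}e^{-m\sigma^d/C}$.*

**Proof.** Fix $\delta\in(0,1)$. Consider the event that $|P_m(Q)-P(Q)|\le\delta|Q|$ for every cube of a grid of mesh $\delta\sigma$. Bernstein's concentration inequality and a union bound over the cubes meeting $[0,1]^d$ give it the stated probability, with a constant depending on $\delta$. We work on this event. The constants below do not depend on $\delta$.

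Put $g_\tau=\min\{p,\tau\}$, $\bar g_\tau=k_\sigma*g_\tau$ and $\beta=\mu-g_\tau$. Let $\eta=\sigma^{\min\{r,1\}}$, so that $\|\bar g_\tau-g_\tau\|_\infty\le C\eta$. Rescale to $\sigma=1$ around an arbitrary point. The measures $P_m$ and $|\beta|$ then have mass at most $C$ on unit cubes. So $\tau\le C$, and the function $\Theta=\tau-\bar g_\tau-h_-$ is bounded by $C$ and is $C$-Lipschitz.

We have $k_1*\beta=h+(\tau-\bar g_\tau)$. By (2) and $g_\tau\le p$,
$$\int\chi h\,d\beta\le-\int\chi h_-\,d(P_m-P).$$
Since $\tau-\bar g_\tau\ge0$ and $\mu\le P_m$, it follows that
$$\int\chi\,(k_1*\beta)\,d\beta\le\int\chi\Theta\,d(P_m-P)+\int\chi\,(\tau-\bar g_\tau)(p-\tau)_+\,dx\le CR^d(\delta+\eta).$$
For the first integral we replaced $\chi\Theta$ by a constant on each grid cube. For the second we used $g_\tau=\tau$ on $\{p>\tau\}$. Lemma 4 now gives
$$\|w*\beta\|_\infty^4\le C\big(R^d(\delta+\eta)+R^{-1}\big).$$
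Choose $R$ large, and then $\delta$ and $\sigma_0$ small. This makes $\|w*\mu-g_\tau\|_\infty$ as small as we wish.

Return to the original scale and integrate over $[-1,2]^d$. This shows that $|\nu-\int g_\tau|$ is also as small as we wish. The function $s\mapsto\int\min\{p,s\}$ is concave, equals $\nu$ at $c$, and equals $1$ from $M$ onward. Therefore
$$\Big|\nu-\int g_\tau\Big|\ge(1-\nu)\min\{1,|\tau-c|/M\}.$$
This bounds $|\tau-c|$, and hence $\|g_\tau-g\|_\infty$. $\square$

## 6 Proofs

**Proof of Theorem 1.** By Propositions 1 and 2,
$$\int_{\widehat S}\varphi\,dP\to\int\varphi\,(1-c/p)_+\,dP$$
in probability when $\varphi$ is the indicator of a bounded box. Linear combinations of these indicators are dense in $L^1(P)$, and both sides are $1$-Lipschitz in $\varphi$. So the convergence holds for all $\varphi\in L^1(P)$.

The set $B=\{p\ge c/2\}$ has finite volume, so we may take $\varphi=\psi\mathbf 1_B/p$. This gives the stated limit for $\int_{\widehat S\cap B}\psi$. When $\tau\ge3c/4$, we have
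$$|\widehat S\setminus B|\le16c^{-2}\|f-g\|_2^2 .$$
By Proposition 1, the integral of $\psi$ over $\widehat S\setminus B$ tends to zero in probability. $\square$

**Proof of Corollary 1.** For the three limits, take $\psi=p$, $\psi=1$ and $\psi=p\mathbf 1_S$. Let $a=(1-c/p)_+$. Since $\int ap=1-\nu=P(S^*)$,
$$t^*(V-|S^*|)=\int(\mathbf 1_{S^*}-a)(p-t^*)\,dx .$$
The integrand is nonnegative. If it vanishes almost everywhere, then $a<1$ forces $p\le t^*$, and $a=0$ on $\{p<t^*\}$. Thus $p=t^*$ almost everywhere on $\{p>c\}$. $\square$

The next two proofs use an enlarged problem. Draw one more point $x_{m+1}$, and solve (1) on $m+1$ points with the *same* budget $\nu m$. Call the solution $\alpha'$. If $x_{m+1}\in\widehat S$, then $(\alpha_1,\dots,\alpha_m,0)$ satisfies (2) for the enlarged problem, so $\alpha'_{m+1}=0$ by uniqueness. Exchangeability gives, for every Borel set $S$,
$$\mathbf E\,P(S\setminus\widehat S)\ge\frac1{m+1}\,\mathbf E\,\#\{i:x_i\in S,\ \alpha'_i>0\}. \tag{9}$$

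Write $F=\sum_i\alpha_i'G_\sigma(\cdot-x_i)$, and let $\tau'$ be a threshold satisfying (2) for $F$. The tail bound of Lemma 1 holds for this problem as well, with the same proof. Fix $R_1$ with $C_de^{-R_1^2/2}<1$. In either problem, every accepted point lies within distance $R_1\sigma$ of a support vector.

**Proof of Theorem 2.** Pass to a subsequence along which $m\sigma^d\to\omega<\infty$.

Suppose first that $\omega=0$. A sample point with no other sample point within $R_1\sigma$ must be a support vector. Otherwise it would be rejected, contradicting (2). By Lebesgue differentiation, the expected fraction of such points tends to $1$. By (9), so does the expected false alarm probability.

Now let $\omega>0$. The number of support vectors minus $\nu m$ equals
$$W=\sum_{\alpha'_i>0}(1-\alpha_i')\ge0 .$$
By (9), it suffices to prove $\liminf\mathbf EW/m>0$.

*Step 1: the threshold stays in a compact interval.* We have $\tau'\ge\max_i\alpha'_i\ge\nu/2$. At least $(1-\nu)(m+1)$ indices have $\alpha'_i<1$, and for these $\sum_jG_\sigma(x_i-x_j)\ge\tau'$. The sums $\sum_jG_\sigma(x_1-x_j)$ are tight, because their conditional means given $x_1$ converge almost surely to $1+\pi^{d/2}\omega p(x_1)$. Markov's inequality therefore gives a constant $T_0\ge1$ such that $\tau'\le T_0$ with probability at least $1/2$.

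*Step 2: a local pattern forces a fractional weight.* For each $b\in[\nu/2,T_0]$, some $\ell\ge1$ makes $b/(1+e^{-\ell^2})$ a non-integer. By compactness, there are a finite set $\mathcal L\subset[1,\infty)$ and $\delta>0$ such that every $b\in[\nu/2,T_0]$ has an $\ell\in\mathcal L$ with
$$\operatorname{dist}\big(b/(1+e^{-\ell^2}),\mathbf Z\big)\ge2\delta. \tag{10}$$
Fix an integer $N>2T_0$. Choose $\rho\in(0,1/2)$ and $R>\max\mathcal L+1$ so that
$$e_0:=4N\rho+C_dT_0e^{-R^2/2}\le\min\{\delta/2,\ \nu/8\}.$$
Let $\mathbf e$ be a unit vector. An *$\ell$-pattern at $z$* occurs if $B(z,2R\sigma)$ contains exactly $2N$ sample points, with $N$ in $B(z,\rho\sigma)$ and $N$ in $B(z+\ell\sigma\mathbf e,\rho\sigma)$.

Suppose that $\tau'\le T_0$ and that such a pattern occurs. Let $a_1,a_2$ be the sums of the $\alpha'_i$ over its two groups, and let $\theta=e^{-\ell^2}<1/2$. By Lemma 1, $F$ is within $e_0$ of $a_1+\theta a_2$ on the first group, and within $e_0$ of $a_2+\theta a_1$ on the second.

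A group of positive weight contains a point where $F\le\tau'$, so $a_1,a_2\le\tau'+e_0<N$. Each group therefore contains a point with $\alpha_i'<1$, where $F\ge\tau'$. This yields
$$a_1,a_2\ge\tau'-e_0-\theta(\tau'+e_0)>0 .$$
Both $a_1+\theta a_2$ and $a_2+\theta a_1$ are thus within $e_0$ of $\tau'$, and so $|a_1-\tau'/(1+\theta)|\le2e_0\le\delta$. The first group contributes an integer minus $a_1$ to $W$. If $\ell$ satisfies (10) for $b=\tau'$, this contribution is at least $\delta$.

*Step 3: there are linearly many patterns.* At each Lebesgue point $z$ with $p(z)>0$, the probability of an $\ell$-pattern tends to a positive Poisson probability. Apply Fatou's lemma and average over the translates of a lattice of mesh $5R\sigma$. For each $\ell$ and all large $m$, this gives a translate whose expected number of $\ell$-patterns is at least $m/C$.

Changing one sample point changes that number by at most $2$. By the bounded differences inequality, with probability tending to one, every $\ell\in\mathcal L$ has at least $m/(2C)$ disjoint patterns. Together with Steps 1 and 2, this proves $\liminf\mathbf EW/m>0$. The final assertion of the theorem follows from Corollary 1. $\square$

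**Proof of Theorem 3.** In both parts, it suffices to show that every subsequence has a further subsequence along which (3) holds.

(a) If $m\sigma^d\to\infty$, Corollary 1 gives the limit $\int_Sg>0$. If $m\sigma^d\to\omega<\infty$, then at every Lebesgue point $x$,
$$\Pr(x\notin\widehat S)\ge\big(1-P(B(x,R_1\sigma))\big)^m\to\exp\big(-\omega|B(0,R_1)|\,p(x)\big)>0 .$$
Fatou's lemma gives (3). The assertion about volume follows because $P$ is absolutely continuous.

(b) Take two balls $S$ and $S'$ at distance $2$ from each other. Let $S'$ have diameter $1$, and let $S$ have diameter at most $1$, with $(1-\nu)/|S|>\nu/|S'|$. Spread mass $1-\nu$ uniformly on $S$ and mass $\nu$ uniformly on $S'$. Then $S^*=S$.

By (a), we need only consider widths $\sigma\ge\sigma_0>0$. Let $H(s)=1-e^{-s^2/\sigma^2}$. Then $H(4)\le4H(2)$, and $H(1)\le(1-\kappa)H(2)$ for some $\kappa=\kappa(\sigma_0)\in(0,1)$.

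Let $a$ and $b$ be the sums of the $\alpha'_i$ over $S$ and $S'$. Suppose that $b>0$ and that some sample point $x\in S$ is not a support vector. For a support vector $x'\in S'$,
$$\nu m-bH(2)\ge F(x)\ge\tau'\ge F(x')\ge\nu m-aH(4)-bH(1).$$
Hence $4a\ge\kappa b$, and $a\ge\kappa\nu m/5$. The last bound also holds if $b=0$. So either every sample point in $S$ is a support vector, or at least $\kappa\nu m/5$ of them are. The law of large numbers and (9) give (3). $\square$

**Proof of Theorem 4.** Put $\phi=p-c$. For $e\in\mathbf R^d$ with $0<s=\|e\|\le1$, let $A_e$ be the set of $x$ such that $\phi$ has a zero on the segment $[x-e,x+e]$. We claim that
$$I(e):=\int_{A_e}\sup_{[x-e,x+e]}\phi^2\,dx\le Cs^{2r}. \tag{11}$$
All zeros of $\phi$ lie in $[0,1]^d$, so (11) is immediate for $r\le1$.

Let $1<r\le3/2$, and restrict $\phi$ to a line parallel to $e$. Divide the line into half-open intervals of length $s$. Choose one zero from each interval that has one, and call these $z_1<\dots<z_J$. Let $z_{J+1}$ be the point where the line leaves the cube, and put $\ell_j=z_{j+1}-z_j$.

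The derivative of $\phi$ vanishes somewhere in $[z_j,z_{j+1}]$. This follows from Rolle's theorem for $j<J$, and from $p=0$ outside the cube for $j=J$. Hence $|\phi|\le Cs(\ell_j+s)^{r-1}$ within distance $3s$ of $z_j$. Since $2r-3\le0$, the contribution of the line is at most
$$Cs^3\sum_j(\ell_j+s)^{2r-2}\le Cs^{2r}\sum_j(\ell_j+s)\le Cs^{2r}.$$
Integrating over the lines that meet the cube proves (11).

Off $A_e$, the second difference of $g$ is either that of $p$ or zero. Consequently,
$$\int(p(x)-c)_+(c-p(x+e))_+\,dx+\|g(\cdot+e)-2g+g(\cdot-e)\|_2^2\le C\|e\|^{2r}.$$
This also holds for $\|e\|>1$, because the left side is bounded. Integrating against the symmetric density $k_\sigma(e)$ and using Jensen's inequality gives $\Omega(\sigma)+\|\bar g-g\|_2^2\le C\sigma^{2r}$. Since $cV\ge\nu(1-\nu)/M$, Theorem 6 proves the upper bound.

For the lower bound, take a smooth $p_0\in\mathcal P(r,c_0/2)$ and a small cube on which $c/3<p_0<2c/3$. Put $s=m^{-1/(2r+d)}$. In this cube, add a number of order $s^{-d}$ of disjoint bumps $\pm\epsilon s^r\varphi((x-z_j)/s)$, where $\varphi\ne0$ is smooth, compactly supported and has integral zero.

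For small $\epsilon$, all the resulting densities belong to $\mathcal P(r,c_0)$, have the same $c$, and equal their truncations on the cube. Changing one sign changes $g$ by order $\epsilon^2s^{2r+d}$ in squared $L^2$ norm. The chi-square divergence between the two densities is at most $C\epsilon^2/m$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $s^{2r}$. $\square$

**Proof of Theorem 5.** We may assume that $m$ is large. Each $k_{j\sigma}$ is the convolution of $w$ with a Gaussian density of width $O(\sigma)$. By Proposition 3, outside an event whose probability is smaller than any power of $1/m$,
$$\max\{|\tau-c|,\ \|f-g\|_\infty,\ \|K*\mu-g\|_\infty\}<\Delta/8. \tag{12}$$

Assume (12). If $p(x)\ge t+\Delta/2$, then $g(x)\ge t+\Delta/2$, so $x\in\widehat S_t$.

If $p(x)<t+\Delta/2$, then $p\le c-\Delta/4$ on $B(x,\rho_0)$, for a radius $\rho_0>0$ that is uniform over the class. Every sample point in this ball has $f(x_i)<\tau$, and therefore $\alpha_i=1$. With $\hat p=K*P_m$, we obtain
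$$|(K*\mu)(x)-\hat p(x)|\le C\sigma^{-d}e^{-\rho_0^2/(n\sigma)^2}\le C\sigma^r .$$

Up to sign, $K*p-p$ is the average against $k_\sigma(e)$ of the $n$th difference of $p$ with step $e$. For $n=1$, it is also half the average of the symmetric second difference. In both cases, $\|K*p-p\|_\infty\le C\sigma^r$.

Moreover, $\|K\|_\infty+\|K\|_2^2\le C\sigma^{-d}$ and $m\sigma^d=\sigma^{-2r}$. Bernstein's concentration inequality for $\hat p(x)$ now gives, for every $x\in[0,1]^d$,
$$\Pr\big(\text{(12) holds and }x\in\widehat S_t\triangle\{p\ge t\}\big)\le C\exp\Big(-\frac{|p(x)-t|^2}{C\sigma^{2r}}\Big).$$
Multiply by $|p(x)-t|$, and integrate over $\{|p-t|\le\sigma^r\}$ and the shells $\{2^j\sigma^r<|p-t|\le2^{j+1}\sigma^r\}$, $j\ge0$. By (5), the total is at most $C\sigma^{r(q+1)}$. The loss is at most $M$ when (12) fails, so that event contributes a term of smaller order. $\square$
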